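\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Distributed Average Tracking for General Nonlinear Dynamical Systems: Smooth Consistent Averages Characterize Flatness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks which nonlinear agents can track an average of their own trajectories exactly. The agent model is smooth and time-invariant, with independent inputs, and the references are arbitrary smooth trajectories of this model. An average may be any smooth symmetric function of the references and finitely many of their derivatives that reproduces their common value when they coincide. First, a trackable average that uses only the states exists locally if and only if the model is static feedback linearizable. Second, for accessible models, a trackable pairwise average that is consistent, meaning independent of how four references are paired, exists locally if and only if the model is differentially flat. If the model is not flat, every trackable pairwise rule needs at least a constant times $\log N$ derivatives to combine $N=2^K\ge4$ references. Third, on a connected operating region of an accessible model, every consistent trackable average is the arithmetic mean of a global flat output whose range in jet space is convex. For references in a known compact subset of the region and suitable initial states, a distributed algorithm tracks this average in finite time.
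\end{abstract}
\end{frontmatter}

\section{Introduction}
In distributed average tracking, each agent of a network observes one reference signal and must follow the average of all of them by talking to its neighbors. The problem arises in sensor fusion, formation control and distributed optimization \cite{Kia}. When the agents are physical systems, the average must be produced as well as computed, so it has to be a motion that the agents can perform.

The class of admissible models has grown steadily. Linear estimators were analyzed in \cite{Freeman}, and exact nonsmooth ones in \cite{Chen} and \cite{Aldana}. General linear agents, with references driven by inputs, were treated in \cite{Zhao17}. Nonlinear second-order agents were considered in \cite{Ghapani16} and \cite{Ghapani17}. Zhao and Liu \cite{ZhaoLiu} studied the Lipschitz-type model
\begin{equation}\label{lip}
\dot x=Ax+Bf(x,t)+Bu
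\end{equation}
and called for a theory that covers increasingly complex dynamics. In all these nonlinear models the nonlinearity enters through the input channel, and for this reason the arithmetic mean of trajectories is again a trajectory. For other models it usually is not. That alone proves little, because the arithmetic mean depends on the coordinates, and some other average might work. The underlying question is therefore for which systems \emph{any} trackable notion of average exists.

This paper answers the question for smooth time-invariant models and smooth averaging rules, when the references are arbitrary smooth trajectories of the model. There are three contributions.

First, a trackable average of the states exists locally only for static feedback linearizable systems (Theorem~\ref{T1}). Up to coordinates, input transformations and a constant drift, the matched structure in (\ref{lip}) is thus the most general one.

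Second, averages that use derivatives of the references lead exactly to differential flatness. For an accessible system, flatness at a point is equivalent to the existence of a consistent trackable pairwise rule. It is also equivalent to the existence of a trackable pairwise rule whose iterates use $o(\log N)$ derivatives (Theorem~\ref{T2}). No genericity of the point is assumed. For single-input systems, any trackable rule forces static feedback linearizability on a dense open set (Theorem~\ref{T3}).

Third, the consistent trackable rules on a connected region are classified. For an accessible system, each is the arithmetic mean of a global flat output (Theorem~\ref{T4}). Under a compactness assumption and a condition on the initial states, each can be tracked distributedly (Theorem~\ref{T5}).

The closest earlier results belong to two other subjects. On an interval, Kolmogorov \cite{Kolmogorov}, Nagumo \cite{Nagumo} and Acz\'el \cite{Aczel} showed that continuous, strictly increasing, consistent means are arithmetic means in a suitable coordinate. Algebraic versions appear in \cite{Evans}, and topological obstructions to means in \cite{Eckmann} and \cite{Chichilnisky}. Theorem~\ref{T4} is a result of this kind for the infinite-dimensional space of trajectories. The new difficulty is to show that the coordinate and its inverse involve only finitely many derivatives. In control theory, static feedback linearization was characterized in \cite{JR}, flatness was introduced in \cite{FLMR95}, and linearizability of single-input systems was related to symmetries in \cite{RT}. The proofs below use the filtration of \cite{AMP} and the ruled-manifold argument of \cite{Sluis} and \cite{Rouchon}. The idea that an algebraic identity can bound a differential order has a precedent for differential algebraic groups \cite{Pillay}. We know of no earlier result that derives linearizability or flatness from the existence of an average.

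\emph{Notations}: Smooth means $C^\infty$. The identity map is $I$, and $\mathrm{sgn}$ acts componentwise. For a vector of functions $z$, $\mathrm{span}\,dz$ is the pointwise span of the differentials of its components. The pullback of covectors by a map $\Psi$ is $\Psi^*$.

\section{Preliminaries}
\subsection{Graph theory}
The agents are the nodes $1,\dots,N$ of a graph $\mathcal G$, and $\mathcal N_i$ is the set of neighbors of node $i$. The graph is needed only in Section~3.4, since the necessary conditions hold even for centralized controllers.

\begin{assumption}\label{A1}
$\mathcal G$ is a connected undirected graph.
\end{assumption}

\subsection{Jets and flatness}
Consider the system
\begin{equation}\label{sys}
\dot x=F(x,u),
\end{equation}
where $x$ lies in an $n$-dimensional manifold $X$ and $u$ in an open set $U\subset\mathbb R^p$, $p\ge1$.

\begin{assumption}\label{A2}
The map $(x,u)\mapsto(x,F(x,u))$ is a smooth embedding of $X\times U$ in the tangent bundle of $X$.
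\end{assumption}

Thus $u$ is a smooth function of $(x,\dot x)$. For a control-affine system $F=F_0(x)+G(x)u$, the assumption says that $G(x)$ has rank $p$.

We use the framework of \cite{FLMR99}. A \emph{jet} is a sequence $a=(x,u,\dot u,\dots)$. The space $\mathcal J$ of jets carries the product topology. A \emph{box} is a product of open coordinate intervals, all but finitely many equal to $\mathbb R$, and ``near'' means on a sufficiently small box. Put
\[
\pi_q(a)=(x,u,\dots,u^{(q-1)}),\qquad \pi_0(a)=x,
\]
and $\Omega_q=\mathrm{span}\,d\pi_q$, so that $\dim\Omega_q=n+pq$. A function has \emph{order at most $q$} if it depends only on $\pi_q$, that is, on $x,\dot x,\dots,x^{(q)}$. A function is smooth if it is locally a smooth function of some $\pi_q$, and a map is smooth if its components are. Hence each local calculation below involves finitely many coordinates.

Differentiation along trajectories is the operator
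\[
D=F\,\partial_x+\textstyle\sum_{k\ge0}u^{(k+1)}\partial_{u^{(k)}},
\]
and we also write $\dot\phi=D\phi$. A \emph{morphism} is a smooth map $\Psi$ between open subsets of the jet spaces of two systems such that $D(\phi\circ\Psi)=(D\phi)\circ\Psi$ for all $\phi$. Equivalently, it sends trajectories to trajectories. An \emph{isomorphism} is a morphism whose inverse is a morphism.

A \emph{linear model} $\mathcal L$ is the space with coordinates $(w,y,\dot y,\ddot y,\dots)$, where $y$ is free and $\dot w=Sw+c$ with constant $S$ and $c$. System (\ref{sys}) is \emph{linearizable at $a_0$} if a neighborhood of $a_0$ is isomorphic to an open subset of a linear model. It is \emph{flat at $a_0$} if this holds with $w$ absent, and then $y$ is a \emph{flat output}.

The functions $w$ depend on $x$ only, because $D$ raises every positive order by one. Call (\ref{sys}) \emph{accessible} if no nonconstant functions $w(x)$ locally obey an autonomous equation $\dot w=S(w)$. The strong accessibility rank condition implies this. For accessible systems, linearizable and flat therefore mean the same.

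\begin{lemma}\label{chart}
Let $w,y$ be smooth near $a_0$, with $\dot w=Sw+c$. Suppose that the differentials of all components of $\Lambda=(w,y,Dy,D^2y,\dots)$ are independent at $a_0$, and that $x$ is a smooth function of finitely many of these components. Then $\Lambda$ is an isomorphism from a neighborhood of $a_0$ onto an open subset of $\mathcal L$.
\end{lemma}
\textbf{Proof}: Write $x=\psi\circ\Lambda$. By Assumption~\ref{A2}, also $u=\chi\circ\Lambda$ for a smooth $\chi$. The map $\Psi=(\psi,\chi,D\chi,\dots)$ satisfies $\Psi\circ\Lambda=I$. Every finite part of $\Lambda$ is a submersion at $a_0$. Hence a smooth function on $\mathcal L$ whose composition with $\Lambda$ vanishes near $a_0$ must vanish near $\Lambda(a_0)$. Applied to $D\psi-F(\psi,\chi)$, this shows that $\Psi$ is a morphism. Applied to $(w,y)\circ\Psi-(w,y)$, it shows that $\Lambda\circ\Psi$ fixes $w$ and $y$. It then fixes all their derivatives too. \hfill$\square$

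\begin{lemma}[\cite{Sternberg}]\label{stern}
A smooth local map of $\mathbb R^d$ with a fixed point at which its derivative is $\theta I$, $0<\theta<1$, is smoothly conjugate near that point to $z\mapsto\theta z$.
\end{lemma}

\section{Main results}
\subsection{Averaging rules based on states}
Consider $N\ge2$ agents and $N$ references,
\begin{equation}\label{agents}
\dot x_i=F(x_i,u_i),\qquad \dot r_i=F(r_i,v_i),
\end{equation}
where the $v_i$ are arbitrary smooth inputs. Let $a_i(t)\in\mathcal J$ be the jet of the $i$th reference at time $t$.

\begin{definition}
A \emph{rule} is a smooth $X$-valued function $\Phi(a_1,\dots,a_N)$ that is invariant under permutations of its arguments and satisfies $\Phi(a,\dots,a)=\pi_0(a)$. It is \emph{trackable} if
\[
\bar r(t)=\Phi(a_1(t),\dots,a_N(t))
\]
is a trajectory of (\ref{sys}) whenever the jets of the references lie in its domain. A rule \emph{near $a_0$} is one defined near $(a_0,\dots,a_0)$.
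\end{definition}

The control objective is $x_i(t)-\bar r(t)\to0$ for all $i$. Trackability is clearly necessary for reaching $x_i=\bar r$ in finite time and staying there. The next lemma shows that, in a standard situation, asymptotic tracking is no easier.

\begin{lemma}\label{asym}
Under Assumption~\ref{A2}, let (\ref{sys}) be control-affine with $U=\mathbb R^p$, and let $a_0$ be an equilibrium with controllable linearization. Let $\Phi$ be a rule near $a_0$. Suppose that for all periodic references with jets near $a_0$, some trajectory with bounded input satisfies $x(t)-\bar r(t)\to0$. Then $\Phi$ is trackable near $a_0$.
\end{lemma}
\textbf{Proof}: Every jet near $a_0$ lies on a $1$-periodic trajectory whose jets stay near $a_0$. To see this, use Borel's lemma to choose a $1$-periodic input with the prescribed derivatives at $t=0$, close to the equilibrium input in the finitely many derivatives that matter. Then add a small smooth correction, supported inside $(0,1)$ and repeated periodically, so that $x(1)=x(0)$. It exists by controllability and the implicit function theorem.

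For such references, $\bar r$ is $1$-periodic, and $x(k+\cdot)\to\bar r$ uniformly on $[-1,1]$ as $k\to\infty$. A subsequence of $u(k+\cdot)$ converges weakly in $L^2$. Passing to the limit in the integral form of (\ref{sys}) shows that $\bar r$ is a trajectory. Hence $D\Phi\in F(\Phi,U)$ at all tuples of jets near $a_0$. \hfill$\square$

By Assumption~\ref{A2}, a trackable rule extends uniquely to a morphism $M$ with $\pi_0\circ M=\Phi$. It is symmetric and $M(a,\dots,a)=a$, so each of its $N$ partial derivatives equals $I/N$ on the diagonal. Put $m(a,b)=M(a,b,\dots,b)$ and $\theta=1/N$. Then $m(a,a)=a$ and
\begin{equation}\label{diag}
\partial_am(a,a)=\theta I,\qquad \partial_bm(a,a)=(1-\theta)I.
\end{equation}
Write $T_b(a)=m(a,b)$.

A \emph{codistribution} is a field of subspaces $\mathcal H(a)\subset\Omega_l$ that depends only on $\pi_l(a)$, for some $l$. It is \emph{smooth} if it has a smooth local basis. It is \emph{invariant} if
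\[
m^*\mathcal H(m(a,b))\subset\mathcal H(a)\oplus\mathcal H(b)
\]
for $a,b$ near $a_0$.

The following observation will be used twice. By (\ref{diag}) and the implicit function theorem, for $a,a'$ near $a_0$ there is $b$ near $a_0$ with $\pi_l(m(a,b))=\pi_l(a')$. By (\ref{diag}) and continuity, $T_b^*$ is injective on $\Omega_l$. Therefore, if two codistributions satisfy $T_b^*\mathcal H(m(a,b))\subset\mathcal H'(a)$ near $a_0$, then
\begin{equation}\label{count}
\dim\mathcal H(a')\le\dim\mathcal H'(a)\quad\text{for all }a,a'\text{ near }a_0.
\end{equation}

\begin{lemma}\label{inv}
Let $\mathcal H$ be invariant. Then, near $a_0$:
\begin{enumerate}
\item[(a)] $\mathcal H$ has constant dimension.
\item[(b)] If $\mathcal H$ is smooth, there are functions $z$ with independent differentials and a smooth map $\hat m$ such that
\begin{equation}\label{factor}
\mathcal H=\mathrm{span}\,dz,\qquad z\circ m=\hat m(z(a),z(b)).
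\end{equation}
\item[(c)] In that case, $\mathcal H^+=\mathrm{span}(dz,d\dot z)$ and $\mathcal H^-=\{\lambda\,dz:\lambda\,d\dot z\in\mathcal H\}$, where $\lambda$ is a row vector, are smooth and invariant.
\end{enumerate}
\end{lemma}
\textbf{Proof}: Part (a) is (\ref{count}) with $\mathcal H'=\mathcal H$.

For (b), let $\omega_j$ be a smooth basis and let $\omega$ be one of its elements. By invariance, $m^*\omega$ is a combination of the $\omega_j(a)$ and $\omega_j(b)$ with smooth coefficients. Let $v,v'$ be tangent vectors annihilated by $\mathcal H(a)$. At the point $(a,a)$, every term of $d(m^*\omega)$ then vanishes on the pair $(v,0),(0,v')$. On the other hand, (\ref{diag}) gives the value $\theta(1-\theta)\,d\omega(v,v')$. Hence $d\omega(v,v')=0$, and the finite-dimensional Frobenius theorem gives $\mathcal H=\mathrm{span}\,dz$. Invariance now says that $z\circ m$ is a function of $z(a)$ and $z(b)$.

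For (c), apply $D$ to (\ref{factor}):
\begin{equation}\label{prol}
\dot z\circ m=\partial_1\hat m\,\dot z(a)+\partial_2\hat m\,\dot z(b).
\end{equation}
Thus $\mathcal H^+$ is invariant. It has constant dimension by (a), so it is smooth. The codistribution $\mathcal H^-$ is the kernel of the surjection $\mathcal H\to\mathcal H^+/\mathcal H$, $\lambda\,dz\mapsto\lambda\,d\dot z$, so it is smooth too.

Finally, let $\lambda\,dz\in\mathcal H^-(m(a,b))$. Then $m^*(\lambda\,d\dot z)$ lies in $\mathcal H(a)\oplus\mathcal H(b)$. By (\ref{prol}), it is congruent modulo this space to
\[
\lambda\,\partial_1\hat m\,d\dot z(a)+\lambda\,\partial_2\hat m\,d\dot z(b).
\]
So the two terms lie in $\mathcal H(a)$ and $\mathcal H(b)$, respectively. This says that $m^*(\lambda\,dz)\in\mathcal H^-(a)\oplus\mathcal H^-(b)$. \hfill$\square$

The map $\lambda\,dz\mapsto\lambda\,d\dot z$ is the Lie derivative along $D$ taken modulo $\mathcal H$. Hence $\mathcal H^\pm$ do not depend on the choice of $z$.

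\begin{lemma}\label{lin}
If some smooth invariant codistribution contains $\Omega_0$, then (\ref{sys}) is linearizable at $a_0$. If $\Omega_0$ itself is invariant, there are state coordinates $z$ in which, near $\pi_1(a_0)$,
\begin{equation}\label{normal}
\dot z=Az+c+Bg(z,u).
\end{equation}
Here $A,B,c$ are constant, $B$ has rank $p$, and $\partial g/\partial u$ is invertible.
\end{lemma}
\textbf{Proof}: Let $\mathcal H_0$ be the given codistribution and $\mathcal H_{k+1}=\mathcal H_k^+$. For $k\ge1$, differentiation induces surjections
\begin{equation}\label{graded}
\mathcal H_k/\mathcal H_{k-1}\longrightarrow\mathcal H_{k+1}/\mathcal H_k .
\end{equation}
The dimensions of these quotients cannot increase, so the maps are eventually bijective. After shifting the index, we have $\mathcal H_{k-1}=\mathcal H_k^-$ for all $k\ge1$. Define $\mathcal H_{k-1}$ by the same formula for $k\le0$. Then (\ref{graded}) is injective for every integer $k$ and bijective for $k\ge0$. By Lemma~\ref{inv}, each $\mathcal H_k$ is invariant and is spanned by exact forms.

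As $k\to-\infty$, the sequence stabilizes at some $\mathrm{span}\,dw$, and $\dot w=S(w)$ for a vector field $S$. We claim that $S$ is affine in suitable coordinates. Let $w_0=w(a_0)$. If $S(w_0)\ne0$, rectify $S$ to a constant field. If $S(w_0)=0$, use (\ref{factor}) for $w$. By (\ref{prol}), the map $\hat m(\cdot,w_0)$ preserves $S$. It fixes $w_0$ with derivative $\theta I$. In the coordinates of Lemma~\ref{stern} we get $S(\theta w)=\theta S(w)$, so $S$ is linear.

Now move up the filtration. Suppose that the differentials of some functions form a basis of $\mathcal H_k/\mathcal H_{k-1}$ at $a_0$. The differentials of their time derivatives are independent in $\mathcal H_{k+1}/\mathcal H_k$. Complete them to a basis with new functions whose differentials lie in $\mathcal H_{k+1}$. New functions are needed only at levels $k+1\le0$. Collect them in a vector $y$. Then $dw$ and all $dD^jy$ are independent at $a_0$, and those of level at most $0$ span $\mathcal H_0\supset\Omega_0$. Lemma~\ref{chart} gives linearizability.

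If $\mathcal H_0=\Omega_0$, then $\mathcal H_k=\Omega_k$ for $k\ge0$ and no shift is needed. The functions of level at most $0$ are then state coordinates $z$. They consist of $w$ and $p$ chains of integrators. The derivatives $g$ of the $p$ functions of level $0$ give a basis of $\Omega_1/\Omega_0$. This is (\ref{normal}). \hfill$\square$

\begin{theorem}\label{T1}
Under Assumption~\ref{A2}, fix any $N\ge2$ and $a_0\in\mathcal J$. A trackable rule that depends only on the states $r_1,\dots,r_N$ exists near $a_0$ if and only if (\ref{sys}) has the form (\ref{normal}) near $\pi_1(a_0)$ in some state coordinates.
\end{theorem}
\textbf{Proof}: If the rule depends only on the states, then $\Omega_0$ is invariant and Lemma~\ref{lin} applies. Conversely, assume (\ref{normal}) and let $\bar z$ be the arithmetic mean of the references $z_i$ in these coordinates. The equation $g(\bar z,\bar u)=\frac1N\sum_ig(z_i,v_i)$ has a smooth local solution $\bar u$, and $(\bar z,\bar u)$ is a trajectory. \hfill$\square$

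\begin{remark}
For a control-affine system, $g=f(z)+\beta(z)u$ with $\beta$ invertible. Taking $\beta(z)u$ as the new input turns (\ref{normal}) into the time-invariant case of (\ref{lip}), apart from the constant $c$.
\end{remark}

\subsection{Averaging rules based on derivatives}
Theorem~\ref{T1} excludes the unicycle, whose input distribution is not involutive. Yet unicycles moving in similar directions can average their positions and read the heading from the mean velocity. This rule uses derivatives of the references, so such rules are studied next.

Take a trackable two-agent rule, so that $m$ is symmetric and $\theta=1/2$. Larger groups are averaged by merging subgroups:
\[
m_{2J}(\mathbf a,\mathbf b)=m(m_J(\mathbf a),m_J(\mathbf b)),\qquad m_2=m.
\]
The rule is \emph{consistent} if the result for four references does not depend on how they are paired:
\begin{equation}\label{medial}
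m(m(a,b),m(a',b'))=m(m(a,a'),m(b,b')).
\end{equation}
This is the bisymmetry axiom of \cite{Aczel}. In a network it makes the average independent of the route along which the references are merged.

Let $q_k$ be the least $q$ such that $\pi_0\circ m_{2^k}$ has order at most $q$ in each argument near $(a_0,\dots,a_0)$. It counts the derivatives needed to average $2^k$ references.

\begin{theorem}\label{T2}
Under Assumption~\ref{A2}, the following are equivalent for every $a_0\in\mathcal J$.
\begin{enumerate}
\item[(i)] System (\ref{sys}) is linearizable at $a_0$. For an accessible system, this means flat at $a_0$.
\item[(ii)] There is a consistent trackable two-agent rule near $a_0$.
\item[(iii)] There is a trackable two-agent rule near $a_0$ with $p\,q_K<\lfloor K/2\rfloor$ for some $K$.
\end{enumerate}
In particular, if (i) fails, every trackable two-agent rule near $a_0$ has $q_K\ge\lfloor K/2\rfloor/p$ for all $K$.
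\end{theorem}
\textbf{Proof}: For $\beta=(b_1,\dots,b_k)$, put
\[
R_k(a,\beta)=T_{b_1}\circ\dots\circ T_{b_k}(a).
\]
As a function of any one argument, $m_{2^k}$ has this form, the $b_j$ being averages of the other subgroups. Every $\beta$ arises in this way, from subgroups with equal members. So $q_k$ is the order of $\pi_0\circ R_k$ in $a$ near the base point.

First, (i) implies (ii). The midpoint map of a linear model is a morphism and satisfies (\ref{medial}). Transport it by the isomorphism.

Second, (ii) implies (iii). It suffices to prove $q_k\le q:=q_1$ for all $k$. Write $R=R_k$ and let $\phi$ be a state coordinate. Define the bilinear form
\[
H(a)[v,v']=\partial_a\partial_b(\phi\circ m)(a,a)[v,v'].
\]
It vanishes whenever $d\pi_q(v')=0$. By (\ref{medial}) and induction on $k$,
\[
m\big(R(a,\beta),R(a',\beta')\big)=R\big(m(a,a'),m(\beta,\beta')\big),
\]
where $m(\beta,\beta')$ is taken componentwise. Compose with $\phi$, differentiate in $a$ along $v$ and in $\beta'$ along $\eta$, and set $a'=a$, $\beta'=\beta$. By (\ref{diag}),
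\begin{equation}\label{hess}
H(R)[\partial_aR\,v,\partial_\beta R\,\eta]=\tfrac14\,\partial_a\partial_\beta(\phi\circ R)[v,\eta].
\end{equation}

Fix $a$ near $a_0$ and $v$ with $d\pi_q(v)=0$, and let $h(\beta)=\partial_a(\phi\circ R)(a,\beta)v$. By (\ref{hess}), $h$ is constant along any curve $\beta(\tau)$ on which $\pi_qR(a,\beta(\tau))$ is constant. Start from any $\beta$ near $(a_0,\dots,a_0)$. Move $b_2,\dots,b_k$ linearly to $a$, and adjust $b_1$ so that $\pi_qR$ stays fixed. The implicit function theorem allows this, because $\partial_{b_1}R=I/2$ at the base point. At the end of the curve, $R(\cdot,\beta)=T_{b_1}\circ T_a^{k-1}$. Since $T_a$ fixes $a$ with derivative $I/2$,
\[
h=2^{1-k}\,\partial_a(\phi\circ m)(a,b_1)v=0.
\]
Hence $h$ vanished at the start as well, and $q_k\le q$.

Third, (iii) implies (i). For a small box $W$ around $a_0$ and $a\in W$, let
\[
P_k(a)=\mathrm{span}\{d_a(\pi_0\circ R_k)(a,\beta):\beta\in W^k\},
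\]
with $P_0=\Omega_0$. These are codistributions, and $P_k\subset\Omega_{q_k}$. Choosing $b_{k+1}=a$ shows that $P_k(a)\subset P_{k+1}(a)$. Choosing $b_{k+1}=b$ shows that
\begin{equation}\label{step}
T_b^*P_k(m(a,b))\subset P_{k+1}(a).
\end{equation}
Fix $W$ small enough for this to hold for all indices up to $K$, and put $d_k=\dim P_k(a_0)$. Then
\[
n=d_0\le d_1\le\dots\le d_K\le n+pq_K<n+\lfloor K/2\rfloor .
\]
So $d_k=d_{k+2}$ for some $k\le K-2$. For $a$ near $a_0$,
\[
d_k\le\dim P_k(a)\le\dim P_{k+1}(a)\le d_{k+2}.
\]
The first inequality holds because independent smooth forms stay independent nearby. The last follows from (\ref{count}) and (\ref{step}). Thus $P_k=P_{k+1}$ near $a_0$, with constant dimension, and $P_k$ is smooth. By (\ref{step}) and the symmetry of $m$, it is invariant. It contains $\Omega_0$, so Lemma~\ref{lin} gives (i). \hfill$\square$

With one input, no condition on the rule is needed. The following result parallels the theorem of \cite{CLM} that dynamic feedback does not enlarge the class of linearizable single-input systems.

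\begin{theorem}\label{T3}
Under Assumption~\ref{A2}, let $p=1$ and $N\ge2$. If any trackable rule exists near $a_0$, then (\ref{sys}) has the form (\ref{normal}) near every point of a dense open subset of a neighborhood of $a_0$.
\end{theorem}
\textbf{Proof}: Call $(\xi,v)$ a \emph{presentation} on an open set if $v$ is scalar, $(\xi,v,\dot v,\dots)$ are coordinates on $\mathcal J$, and $\dot\xi=G(\xi,v)$ with $G_v\ne0$. Subscripts denote partial derivatives here. One presentation is $(x,u)$.

First, we show that $G_v$ and $G_{vv}$ are dependent in every presentation. Suppose they are independent near a jet $a_1$. Near $(a_1,a_1)$, put $\Xi=\xi\circ m$ and $V=v\circ m$, so that $D\Xi=G(\Xi,V)$.

Suppose that $\Xi$ depends on $v^{(l)}(a)$ or $v^{(l)}(b)$, with $l\ge0$ maximal, and let $\sigma$ be the time derivative of that variable. Then $\Xi$ is independent of $\sigma$, while $D\Xi$ is affine in $\sigma$ with a slope that is nonzero somewhere. At such a point $V_\sigma\ne0$ and $G_{vv}V_\sigma^2+G_vV_{\sigma\sigma}=0$, a contradiction.

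So $\Xi$ depends only on $\xi(a)$ and $\xi(b)$. Then the mixed derivative of $D\Xi$ in $v(a)$ and $v(b)$ vanishes. On the diagonal this reads
\[
\theta(1-\theta)G_{vv}+G_vV_{v(a)v(b)}=0,
\]
again a contradiction.

Second, start with $(x,u)$ on an arbitrary small open set. By the first step, the direction of $G_v$ does not depend on $v$. Rectifying this direction gives coordinates $\xi=(\xi',s)$ with
\[
\dot\xi'=G'(\xi',s),\qquad \dot s=g(\xi,v),\qquad g_v\ne0.
\]
If $G'_s$ is not identically zero, pass to an open subset where it is nonzero. There $(\xi',s)$ is a presentation with one state fewer, and we repeat the reduction.

After $k\le n$ reductions, $\xi'$ is empty or autonomous. On a smaller open set its vector field vanishes everywhere or nowhere, so it can be made constant. The reductions are triangular. Hence $\xi'$ and $s,Ds,\dots,D^{k-1}s$ are coordinates for the original state, and they give (\ref{normal}). \hfill$\square$

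\begin{remark}
For any $\varepsilon\ne0$, consider
\[
\dot x^1=x^2+\varepsilon\sin x^3,\qquad \dot x^2=x^3,\qquad \dot x^3=u,
\]
where superscripts label components. This is a controllable linear system with an arbitrarily small, globally Lipschitz, unmatched term. In the presentation $\xi=(x^1,x^2)$, $v=x^3$, the vectors $G_v$ and $G_{vv}$ are independent on the dense set $\sin v\ne0$. By the proof of Theorem~\ref{T3}, there is no trackable rule near any jet. By Lemma~\ref{asym}, no controller with bounded inputs tracks any smooth rule asymptotically for all small periodic references.
\end{remark}

\subsection{Global structure of consistent rules}
The references in a network need not be close to each other. Let the operating region be a connected open set $\mathcal X\subset\mathcal J$. A \emph{consistent average on $\mathcal X$} is a morphism $m:\mathcal X\times\mathcal X\to\mathcal X$ that is symmetric and satisfies $m(a,a)=a$ and (\ref{medial}). No completeness, monotonicity or invertibility is assumed.

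\begin{theorem}\label{T4}
Under Assumption~\ref{A2}, the consistent averages on a connected open set $\mathcal X$ are exactly the maps
\begin{equation}\label{quasi}
m(a,b)=\Lambda^{-1}\Big(\frac{\Lambda(a)+\Lambda(b)}2\Big),
\end{equation}
where $\Lambda$ is an isomorphism from $\mathcal X$ onto a convex open subset of a linear model. The average determines $\Lambda$ up to an affine isomorphism of linear models.

In particular, for an accessible system, $m$ is the arithmetic mean of a flat output $y$ defined on all of $\mathcal X$. This output is unique up to $y\mapsto Q(D)y+c$, with $Q$ a unimodular polynomial matrix and $c$ constant.
\end{theorem}
\textbf{Proof}: Formula (\ref{quasi}) clearly defines a consistent average. The converse is proved in three steps.

First, (\ref{quasi}) holds near each $a_0\in\mathcal X$. The proof of Theorem~\ref{T2} gives a smooth invariant codistribution containing $\Omega_0$. Take $z$ and $\hat m$ as in (\ref{factor}), with $z(a_0)=0$. Then $x$ is a function of $z$, and $\hat m$ inherits symmetry, idempotence and (\ref{medial}). By Lemma~\ref{stern}, choose $z$ so that $\hat m(z,0)=z/2$. Identity (\ref{medial}), with two arguments equal to $0$, gives
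\[
\hat m(z/2,z'/2)=\hat m(z,z')/2.
\]
Iterating shows that $\hat m$ equals its derivative at the origin, so $\hat m(z,z')=(z+z')/2$.

Call a function \emph{additive} if $\phi\circ m=(\phi(a)+\phi(b))/2$. Since $m$ is a morphism, the components of $z,Dz,D^2z,\dots$ are additive on one common neighborhood. Let $\mathcal A$ be the real span of their germs at $a_0$ and the constants. Then $\mathcal A/\mathbb R$ is a finitely generated module over the principal ideal domain $\mathbb R[D]$. It is therefore the direct sum of a finite-dimensional torsion part and a free part. So it has a real basis $w,y,Dy,\dots$ with $\dot w=Sw+c$.

For $\phi\in\mathcal A$, the codistribution $\mathrm{span}\,d\phi$ is invariant. By Lemma~\ref{inv}(a), $d\phi(a_0)=0$ forces the germ $\phi$ to be constant. Hence the differentials of the basis are independent at $a_0$. Lemma~\ref{chart} now gives a local isomorphism onto a box in which $m$ is the midpoint map. Call it a \emph{midpoint chart}.

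Second, the charts are glued. A continuous function that preserves midpoints on a box is affine. Apply this to the components $w$ and $y$ of a transition map between midpoint charts, and of its inverse. The other components are their time derivatives. So each transition map is locally the restriction of a unique affine isomorphism of linear models.

One chart can therefore be continued along all paths. This gives a local isomorphism $\Lambda:\tilde{\mathcal X}\to\mathcal L$ on the universal cover of $\mathcal X$. Lift $m$ to $\tilde m$ with $\tilde m(o,o)=o$ at a base point $o$. By uniqueness of lifts, $\tilde m$ is symmetric and idempotent and satisfies (\ref{medial}). We claim that
\begin{equation}\label{dev}
\Lambda(\tilde m(a,b))=\tfrac12\big(\Lambda(a)+\Lambda(b)\big)\quad\text{for all }a,b.
\end{equation}
By (\ref{medial}), the left side locally preserves midpoints as a function of the pair $(a,b)$. So both sides are affine in product charts. They agree near $(o,o)$, and hence everywhere by connectedness.

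Third, $\Lambda$ is injective and the covering is trivial. For $J=2^k$, the iterate $\tilde m_J$ is symmetric in all its arguments. Indeed, by induction it is symmetric within each half, and (\ref{medial}) exchanges the second and third quarters.

Suppose that $\Lambda(a)=\Lambda(b)$. Join $a$ to $b$ by arcs $\gamma_1,\dots,\gamma_J$, parametrized by $[0,1]$, such that each $\Lambda\circ\gamma_j$ is affine. Constant arcs may be added to make $J$ a power of two. By (\ref{dev}), the path $\tilde m_J(\gamma_1(\tau),\dots,\gamma_J(\tau))$ has an affine image under $\Lambda$, with velocity $(\Lambda(b)-\Lambda(a))/J=0$. As $\Lambda$ is locally injective, the path is constant. Comparing its endpoints and using symmetry gives
\begin{equation}\label{swap}
\tilde m_J(a,\mathbf c)=\tilde m_J(b,\mathbf c),
\end{equation}
where $\mathbf c$ lists the $J-1$ junction points of the arcs.

The set of $\mathbf c\in\tilde{\mathcal X}^{J-1}$ satisfying (\ref{swap}) is closed. It is also open, because the two sides always have the same image under the locally injective map $\Lambda$. So (\ref{swap}) holds for all $\mathbf c$. Replacing one argument at a time yields
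\[
a=\tilde m_J(a,\dots,a)=\tilde m_J(b,\dots,b)=b.
\]
Thus $\Lambda$ is a homeomorphism onto an open set. This set is closed under midpoints by (\ref{dev}), hence convex.

Each fiber of the covering is closed under $\tilde m$, because $m(a,a)=a$. A fiber is also discrete, whereas repeated midpoints of two distinct points accumulate at one of them. So each fiber is a single point, and (\ref{quasi}) follows.

Finally, two maps $\Lambda$ for the same $m$ differ by a locally affine map of a connected set, hence by one affine isomorphism. When $w$ is absent, it has the form $y\mapsto Q(D)y+c$, and so does its inverse. Thus $Q$ is unimodular. \hfill$\square$

\begin{remark}
For the unicycle with positive speed and heading in $(-\pi/2,\pi/2)$, the position $y=(y^1,y^2)$ maps the region onto the convex set $\dot y^1>0$. So a consistent average exists there. If all headings on the circle are allowed, the region is not contractible, and Theorem~\ref{T4} shows that none exists.
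\end{remark}

\subsection{Distributed tracking algorithm design}
By Theorem~\ref{T4}, a consistent average extends to any number of references:
\begin{equation}\label{target}
\bar r(t)=\pi_0\Lambda^{-1}\Big(\frac1N\sum_{i=1}^N\Lambda(a_i(t))\Big).
\end{equation}
It remains to show that a network can track it. This part uses standard tools, namely the signum filter of \cite{Chen} and flatness-based feedforward \cite{FLMR95}.

\begin{assumption}\label{A3}
System (\ref{sys}) is accessible and has a consistent average on $\mathcal X$. The jets of the references stay in a known compact set $\mathcal K\subset\mathcal X$, and $N$ is known. Agent $i$ has access to $r_i$ and its derivatives. It also knows one trajectory that starts at $x_i(0)$ and has its jets in $\mathcal K$.
\end{assumption}

The last trajectory may be an equilibrium, or $r_i$ itself if $x_i(0)=r_i(0)$. Denote its flat output by $\eta_i(t)$.

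The convex combinations of $N+1$ points of $\Lambda(\mathcal K)$ form a compact set $\mathcal K'\subset\Lambda(\mathcal X)$. Cover $\mathcal K'$ by finitely many boxes in $\Lambda(\mathcal X)$ on which $x$ and $u$ have finite order. This gives an integer $\nu$ and smooth maps
\[
x=\psi(y,\dots,y^{(\nu)}),\qquad u=\chi(y,\dots,y^{(\nu)}),
\]
defined on a neighborhood $O$ of the projection of $\mathcal K'$ to these coordinates. Let $\rho_i(t)=(y,\dots,y^{(\nu)})$ along the $i$th reference. Let $\gamma>0$ bound all components of $y,\dots,y^{(\nu+1)}$ on $\mathcal K$.

\textbf{Algorithm 1:} Each agent performs two steps.
\begin{enumerate}
\item Run the filter
\begin{equation}\label{filter}
\hat\rho_i=s_i+\rho_i,\qquad \dot s_i=2N\gamma\sum_{j\in\mathcal N_i}\mathrm{sgn}(\hat\rho_j-\hat\rho_i),
\end{equation}
with $s_i(0)=0$. Let $\hat y_i$ be the first block of $\hat\rho_i$.
\item Fix a smooth $\sigma:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\sigma_T(t)=\sigma((t-1)/T)$, set
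\[
y_i=(1-\sigma_T)\eta_i+\sigma_T\hat y_i,\qquad u_i=\chi(y_i,\dots,y_i^{(\nu)}).
\]
Evaluate the derivatives by Leibniz's rule, using the blocks of $\hat\rho_i$ as the derivatives of $\hat y_i$.
\end{enumerate}

\begin{theorem}\label{T5}
Under Assumptions~\ref{A1}--\ref{A3}, for all sufficiently large $T$, Algorithm~1 produces smooth inputs and keeps the jets of the agents in $\mathcal X$. Moreover, $x_i(t)=\bar r(t)$ for all $i$ and all $t\ge1+T$, with $\bar r$ given by (\ref{target}).
\end{theorem}
\textbf{Proof}: First, consider one scalar component of (\ref{filter}), with solutions in the sense of Filippov. The edge terms cancel in the sum, so $\sum_is_i=0$. Let $e_i=\hat\rho_i-\frac1N\sum_j\rho_j$ and $V=\frac12\sum_ie_i^2$. Since $\sum_ie_i=0$ and $\mathcal G$ is connected, the sum of $|e_i-e_j|$ over the edges is at least $\max_i|e_i|$. Therefore, almost everywhere,
\[
\dot V\le(N\gamma-2N\gamma)\max_i|e_i|\le-\gamma\sqrt{2NV}.
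\]
As $\sqrt{2V(0)}\le\gamma\sqrt N$, we get $V(t)=0$ for $t\ge1$.

Second, the filter enters $y_i$ only for $t>1$. By then $\hat y_i$ is the mean flat output of the references, and the blocks of $\hat\rho_i$ are its true derivatives. So $y_i$ is smooth. By Leibniz's rule, $(y_i,\dots,y_i^{(\nu)})$ lies within a constant times $1/T$ of the projection of $\mathcal K'$, uniformly in $t$. For large $T$ it therefore lies in $O$. Then $\psi(y_i,\dots,y_i^{(\nu)})$ is a trajectory with input $u_i$ that starts at $x_i(0)$, and it equals $x_i$ by uniqueness. For $t\ge1+T$ it is $\bar r$. \hfill$\square$

\begin{remark}
The filter (\ref{filter}) is edge-based because the node-based filter of \cite{ZhaoLiu} does not in general preserve the average. In the notation of that paper, take $N=2$, $A=0$, $B=1$, $f=0$, $r_1=0$ and $r_2=1$. The coupling terms cancel in $\zeta=s_1/\beta+s_2/(1+\beta)$, so $\dot\zeta=-P_1\zeta$ and $\zeta\to0$. A correct estimate needs $s_1\to1/2$ and $s_2\to-1/2$, which would give $\zeta$ a nonzero limit. The present paper takes its question from \cite{ZhaoLiu} but uses none of its theorems.
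\end{remark}

\section{Conclusions}
For smooth time-invariant agents with independent inputs, the existence of a trackable average is a structural property of the model. Smooth averages of the states exist locally exactly for static feedback linearizable systems. For accessible systems, smooth consistent averages exist locally exactly at flat points. On a connected region they are the arithmetic means of global flat outputs with convex range in jet space.

These results concern the full state, references with free inputs, and rules without memory. They do not restrict the averaging of a selected output or of unforced references. For multi-input systems, nothing is claimed about rules that use derivatives and satisfy neither (ii) nor (iii) of Theorem~\ref{T2}. Rules with internal dynamics and rules that are merely continuous are natural subjects for further work.

\begin{thebibliography}{99}
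\bibitem{Aczel} J. Acz\'el. On mean values. \emph{Bull. Amer. Math. Soc.}, 54:392--400, 1948.
\bibitem{Aldana} R. Aldana-L\'opez, R. Arag\"u\'es, and C. Sag\"u\'es. EDCHO: High order exact dynamic consensus. \emph{Automatica}, 131, 2021.
\bibitem{AMP} E. Aranda-Bricaire, C. H. Moog, and J.-B. Pomet. A linear algebraic framework for dynamic feedback linearization. \emph{IEEE Trans. Automat. Control}, 40:127--132, 1995.
\bibitem{CLM} B. Charlet, J. L\'evine, and R. Marino. On dynamic feedback linearization. \emph{Systems Control Lett.}, 13:143--151, 1989.
\bibitem{Chen} F. Chen, Y. Cao, and W. Ren. Distributed average tracking of multiple time-varying reference signals with bounded derivatives. \emph{IEEE Trans. Automat. Control}, 57:3169--3174, 2012.
\bibitem{Chichilnisky} G. Chichilnisky and G. Heal. Necessary and sufficient conditions for a resolution of the social choice paradox. \emph{J. Econom. Theory}, 31:68--87, 1983.
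\bibitem{Eckmann} B. Eckmann. R\"aume mit Mittelbildungen. \emph{Comment. Math. Helv.}, 28:329--340, 1954.
\bibitem{Evans} T. Evans. Abstract mean values. \emph{Duke Math. J.}, 30:331--347, 1963.
\bibitem{FLMR95} M. Fliess, J. L\'evine, P. Martin, and P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. \emph{Internat. J. Control}, 61:1327--1361, 1995.
\bibitem{FLMR99} M. Fliess, J. L\'evine, P. Martin, and P. Rouchon. A Lie--B\"acklund approach to equivalence and flatness of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 44:922--937, 1999.
\bibitem{Freeman} R. A. Freeman, P. Yang, and K. M. Lynch. Stability and convergence properties of dynamic average consensus estimators. In \emph{Proc. 45th IEEE Conf. Decision and Control}, 2006.
\bibitem{Ghapani16} S. Ghapani, S. Rahili, and W. Ren. Distributed average tracking for second-order agents with nonlinear dynamics. arXiv:1603.07383, 2016.
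\bibitem{Ghapani17} S. Ghapani, S. Rahili, and W. Ren. Distributed average tracking of heterogeneous physical second-order agents with no input signals constraint. arXiv:1703.09377, 2017.
\bibitem{JR} B. Jakubczyk and W. Respondek. On linearization of control systems. \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math.}, 28:517--522, 1980.
\bibitem{Kia} S. S. Kia, B. Van Scoy, J. Cort\'es, R. A. Freeman, K. M. Lynch, and S. Mart\'inez. Tutorial on dynamic average consensus: the problem, its applications, and the algorithms. \emph{IEEE Control Syst. Mag.}, 39(3):40--72, 2019.
\bibitem{Kolmogorov} A. N. Kolmogorov. Sur la notion de la moyenne. \emph{Atti Accad. Naz. Lincei Rend.}, 12:388--391, 1930.
\bibitem{Nagumo} M. Nagumo. \"Uber eine Klasse der Mittelwerte. \emph{Japan. J. Math.}, 7:71--79, 1930.
\bibitem{Pillay} A. Pillay. Some foundational questions concerning differential algebraic groups. \emph{Pacific J. Math.}, 179:179--200, 1997.
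\bibitem{RT} W. Respondek and I. A. Tall. Nonlinearizable single-input control systems do not admit stationary symmetries. \emph{Systems Control Lett.}, 46:1--16, 2002.
\bibitem{Rouchon} P. Rouchon. Necessary condition and genericity of dynamic feedback linearization. \emph{J. Math. Systems Estim. Control}, 4(2), 1994.
\bibitem{Sluis} W. M. Sluis. A necessary condition for dynamic feedback linearization. \emph{Systems Control Lett.}, 21:277--283, 1993.
\bibitem{Sternberg} S. Sternberg. Local contractions and a theorem of Poincar\'e. \emph{Amer. J. Math.}, 79:809--824, 1957.
\bibitem{ZhaoLiu} Y. Zhao and Y. Liu. Distributed average tracking for Lipschitz-type nonlinear dynamical systems. arXiv:1704.02077, 2017.
\bibitem{Zhao17} Y. Zhao, Y. Liu, Z. Li, and Z. Duan. Distributed average tracking for multiple signals generated by linear dynamical systems: an edge-based framework. \emph{Automatica}, 75:158--166, 2017.
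\end{thebibliography}
\end{document}
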